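# Learned Embeddings for Sparse Strata: The Optimal Sample Size for Conditional Independence Testing on Mixed-Type Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence tests that match exactly on categorical covariates lose power when the number $N$ of strata is large. A proposed remedy is to learn an embedding of the levels of each covariate and pool similar strata. We determine what this can achieve for a test that must keep its level even when no such embedding exists. With $q\ge2$ categorical covariates of equal cardinality, at least one continuous covariate and an arbitrary covariate law, the optimal sample size is $N^{q/(2q-1)}$, up to logarithmic factors. Without an embedding, $N^{1-o(1)}$ observations are needed to test two binary variables, although $N^{6/7}$ suffice under purely discrete conditioning. We also find the exponent for unequal cardinalities. The optimal test is valid in finite samples and uses hypergraph containers to list the places where the learned embedding could be wrong. The results concern sample size: the test does not run in polynomial time.

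***Keywords:*** Conditional independence, Mixed-type data, Minimax testing, Embeddings, Hypergraph containers

## 1 Introduction

Consider testing $Y\perp\!\!\!\perp X\mid\mathbf Z$ from $n$ independent observations, where $\mathbf Z$ has continuous components and $q$ categorical components. If the latter have $L_1,\dots,L_q$ levels, they divide the population into $N=L_1\cdots L_q$ strata. With covariates such as hospital, diagnosis and occupation, $N$ can far exceed $n$, and most observations are alone in their strata.

Gao, Gan and Ghosal (2026) identify this as the first limitation of their test MixCIT. They suggest *fuzzy stratification*: learn embeddings of the discrete states and share information between similar strata. This raises a basic question. How many observations does a learned embedding save, if the test must remain valid when the embedding model is wrong?

### 1.1 Background and Existing Approaches

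**Discrete data.** For binary $X,Y$ at a fixed distance from conditional independence, Canonne et al. (2018) show that the optimal sample size is of order $N^{6/7}$. Kim et al. (2022) relate the power of valid tests to the probability of seeing a repeated value of $\mathbf Z$.

**Continuous data.** Some restriction on the null is necessary (Shah and Peters, 2020). Under smoothness, minimax rates are given by Neykov, Balakrishnan and Wasserman (2021), and by Lundborg et al. (2024), who learn a direction on one sample and test it on another. Chen, Hore and Barber (2026) study adaptive binning.

**Mixed data and embeddings.** MixCIT combines exact matching with local smoothing, and its theory keeps the strata fixed as $n$ grows. Embeddings of categorical variables are widely used for prediction (Guo and Berkhahn, 2016), and the related estimation problem is well understood (Gao, Lu and Zhou, 2015). Conditioning on an embedding is valid under sufficiency conditions (Simnacher et al., 2026), and Thams and Lundborg (2026) quantify the loss of validity when such conditions fail. We know of no earlier result on the optimal sample size when validity may not rest on the embedding.

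### 1.2 Our Approach and Contributions

We use the embedding only to predict how the responses of two observations from the same stratum should differ. The evidence comes from checking these predictions on matched pairs.

The difficulty is that matched pairs are not representative of the population. A few frequent strata, of negligible total probability, can supply almost all pairs, and the embedding may be wrong exactly there. A small average prediction error therefore does not give power.

**Contribution 1: A valid test with sample size $N^{q/(2q-1)}$.** We construct a short list of sets on which the fitted model may abstain. One of them contains every point where the fit has a large error, yet leaves enough informative pairs. Averaging over the list gives a test with power at $n\asymp N^{q/(2q-1)}\log N$ for equal cardinalities (Theorem 1). The covariate law is arbitrary, and $X$ and $Y$ may be discrete or continuous.

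**Contribution 2: A matching lower bound.** No valid test improves this exponent, even against alternatives under which $Y=X$ with probability tending to one (Theorem 2). The theorem also gives the exponent for unequal cardinalities. It implies that, without an embedding, one continuous covariate raises the cost of testing from $N^{6/7}$ to at least $N^{1-o(1)}$.

**Contribution 3: The sources of the cost.** For $q\ge2$ equal cardinalities, trusting the embedding under the null reduces the sample size to about $N^{1/q}$. Validity without that trust costs about $N^{1/2}$ when the strata are balanced (Proposition 1). The remaining factor is due to unequal stratum frequencies.

The exponent has a simple interpretation when all $L_j=L$. A product of $q$ sets of $k$ levels holds about $n(k/L)^q$ observations. Its embedding has of order $k$ free parameters, so it cannot be learned if $n(k/L)^q\ll k$. Such a set can then hide about $k$ misleading pairs, against $n^2/N$ informative ones. Solving $n(k/L)^q=k=n^2/N$ gives $n=N^{q/(2q-1)}$.

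### 1.3 Organization

Section 2 defines the model and the test. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 A Test Statistic for Mixed Data with Sparse Strata

### 2.1 Model and Population Target

Let $\mathbf Z=(S,W)$, where $S\in\mathcal S=[L_1]\times\dots\times[L_q]$, $L_1\ge\dots\ge L_q$, and $W\in[0,1]^d$. Let $X\in[0,1]^{d_X}$ and $V=(S,W,X)$. The law of $V$ is unknown and unrestricted.

Let $K$ be a measurable positive definite kernel on the range of $Y$, with $K(y,y)\le1$ and feature map $\phi$ into a separable Hilbert space. Put $\mu(v)=\mathbb E[\phi(Y)\mid V=v]$. As in Huang, Deb and Sen (2022) and Gao, Gan and Ghosal (2026), dependence is measured by
$$\mathcal T(P)=\mathbb E\big\|\mu(V)-\mathbb E[\phi(Y)\mid\mathbf Z]\big\|^2 .$$
For vectors, $|\cdot|$ denotes the $\ell_1$ norm.

**Definition 1 (Null class).** $\mathcal P_0$ consists of the laws with $Y\perp\!\!\!\perp X\mid\mathbf Z$ for which $\mu_0(s,w)=\mathbb E[\phi(Y)\mid S=s,W=w]$ has a version that is $\Lambda$-Lipschitz in $w$ for each $s$.

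**Definition 2 (Embedded alternatives).** $\mathcal P_1$ consists of the laws with $\mathcal T(P)\ge\varepsilon$ for which there are maps $u_j:[L_j]\to[0,1]^r$ and a version of $\mu$, with values in the unit ball, such that
$$\|\mu(s,w,x)-\mu(s',w',x')\|\le\Lambda\Big(\sum_{j=1}^q|u_j(s_j)-u_j(s'_j)|+|w-w'|+|x-x'|\Big).\tag{1}$$

The maps $u_j$ are unknown. The null class imposes no relation between different strata.

Throughout, $q,d,d_X,r,\Lambda$, $\varepsilon\in(0,1]$ and the level $\alpha\in(0,1/2)$ are fixed, and constants may depend on them. Limits are taken as $N\to\infty$, uniformly over the cardinalities.

Define $k\ge1$ and the critical sample size $n_*$ by
$$k\prod_{j=2}^q\min(k,L_j)^2=N,\qquad n_*=\sqrt{Nk}=\frac{N}{\prod_{j\ge2}\min(k,L_j)}.\tag{2}$$
Then $N^{1/(2q-1)}\le k\le L_1\le n_*$. The left side of the first equation equals $\min_t k^{2t-1}(L_{t+1}\cdots L_q)^2$, so
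$$n_*=\sqrt N\,\max_{1\le t\le q}\Big(\frac{L_1\cdots L_t}{L_{t+1}\cdots L_q}\Big)^{1/(4t-2)}.\tag{3}$$
For equal cardinalities $n_*=N^{q/(2q-1)}$. For two covariates $n_*=\max\{L_1,(L_1L_2)^{2/3}\}$.

### 2.2 Learning the Embedding

We describe the test for $4n$ observations, divided into samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of sizes $n,n,2n$.

*Splitting frequent levels.* We first apply the flattening device of Diakonikolas and Kane (2016). A level of $S_j$ seen $m$ times in $\mathcal D_1$ is replaced by $1+\lfloor L_jm/n\rfloor$ copies. Each later observation at that level is assigned to a uniformly random copy. This preserves both classes and leaves at most $2L_j$ levels. In the construction and analysis of the test, $L_j,N,k,n_*$ now refer to the doubled cardinalities. By (3), this multiplies $n_*$ by at most $2^q$.

*Blocks.* Put $\delta=\sqrt\varepsilon/28$. Partition each of $[0,1]^d$, $[0,1]^{d_X}$ and $[0,1]^r$ into cubes of diameter at most $\delta/(\Lambda(q+2))$. A *bin* is the product of a $W$-cube and an $X$-cube. Let $M$ be the number of bins and $G$ the number of cubes in $[0,1]^r$.

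A *block function* maps $(s,w,x)$ into the unit ball and depends only on the bin and on $(\sigma_j(s_j))_{j\le q}$, for some labelings $\sigma_j:[L_j]\to[G]$. Under (1), some block function $\mu^\circ$ satisfies $\|\mu-\mu^\circ\|\le\delta$ everywhere.

*The fit.* A *box* is a set $A=A_1\times\dots\times A_q\subseteq\mathcal S$, and its *size* is $|A|_1=\sum_j|A_j|$. For a bin $b$, let $I(A,b)$ index the observations of $\mathcal D_2$ with $V_i\in A\times b$. Call a block function $g$ *admissible* if
$$\Big\|\sum_{i\in I(A,b)}\big(\phi(Y_i)-g(V_i)\big)\Big\|\le2\delta|I(A,b)|+6\delta^{-1}|A|_1\log N\quad\text{for all }A,b.\tag{4}$$
Let $\widehat\mu$ be admissible, say with values of least norm for the first feasible labelings. If there is no admissible function, do not reject.

### 2.3 Abstention Sets

Call a box *$b$-sparse* if each of its sub-boxes $A$ satisfies $|I(A,b)|\le12\delta^{-2}|A|_1\log N$. We will see that the large errors of $\widehat\mu$ lie in a bounded number of sparse boxes. There can be too many sparse boxes to try them all, so we cover them by containers (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015). We use the following variant of a lemma of Campos and Samotij (2024).

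**Lemma 1 (Containers).** *Let $\mathcal I$ be a family of subsets of a finite set $U$, closed under taking subsets. Let $T\subseteq U$ contain each $v$ independently with probability $\tau_v\in(0,1/2]$. Put $\Sigma=\sum_v\tau_v$ and let $\gamma\in(0,1)$. There is a family $\mathcal C$ of at most $(|U|+1)^{2\Sigma/\gamma}$ sets such that every member of $\mathcal I$ lies in some $C\in\mathcal C$, and*
$$\mathbb P(T\cap C\in\mathcal I)\ge e^{-2\gamma\Sigma}\quad\text{for every }C\in\mathcal C.$$

Put $\beta=\varepsilon/(64qMG^{2q})$ and $\gamma=\beta/(q2^{q+7})$. At scale $i\in\{1,\dots,2q-1\}$, let $\kappa_i=\min(k^i,L_1)$, and call covariate $j$ *large* if $L_j>2\kappa_i$.

Fix a bin $b$ and any sides $A_j$ for the covariates that are not large. Let $U$ be the disjoint union of the level sets of the large covariates, so that a subset of $U$ completes a box. Apply Lemma 1 to the subsets that give $b$-sparse boxes, with $\tau_v=\kappa_i/L_j$ for the levels of covariate $j$. The resulting boxes, over all choices of the other sides, are the *containers* for $b$ at scale $i$.

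Let $\mathcal A_i$ be the family of unions of at most $MG^{2q}$ sets $C\times b$, with $C$ a container for $b$ at scale $i$. Let $\mathcal A_0=\{\emptyset\}$. There are at most $2^{2q\kappa_i}$ choices of the other sides, so for a constant $C_0$,
$$\log|\mathcal A_i|\le C_0\kappa_i\log N\qquad(i\ge1).\tag{5}$$

### 2.4 Test Statistic

Retain a Poisson$(n)$ number of observations from $\mathcal D_3$, and do not reject if too few are available. A *cell* is the product of a stratum and a $W$-cube. Within each cell, form disjoint pairs of consecutive observations.

For a pair $e=\{(V,Y),(V',Y')\}$, let $D_e=\widehat\mu(V)-\widehat\mu(V')$. The pair is *active* for an abstention set $\mathsf A$ if $V,V'\notin\mathsf A$ and $\|D_e\|\ge16\delta$. Its score is
$$\xi_e=\big\langle D_e/\|D_e\|,\ \phi(Y)-\phi(Y')\big\rangle\in[-2,2].$$
The statistic is an average of e-values (Vovk and Wang, 2021):
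$$E(\mathsf A)=\exp\Big\{\frac\delta2\sum_{e\text{ active for }\mathsf A}(\xi_e-2\delta)\Big\},\qquad E_n=\frac1{2q}\sum_{i=0}^{2q-1}\frac1{|\mathcal A_i|}\sum_{\mathsf A\in\mathcal A_i}E(\mathsf A).\tag{6}$$
The test rejects when $E_n\ge1/\alpha$.

## 3 Theoretical Properties

### 3.1 Validity and Power

**Theorem 1 (Upper bound).** *For every $n$ and every $P\in\mathcal P_0$, the test rejects with probability at most $\alpha$. There is a constant $C_*$ such that, if $n\ge C_*n_*\log N$, its power tends to one uniformly over $\mathcal P_1$.*

The proof is in Appendix B.

**Remark 1 (Comparison with existing tests).** Theorem 1 includes $d=0$. For $q\ge2$ equal cardinalities its exponent is at most $2/3$, below the exponent $6/7$ that is optimal without an embedding. A union bound over all labelings would require about $L_1$ informative pairs, and hence $n\gtrsim\sqrt{NL_1}$. Containers replace $L_1$ by $k$. Predictors that abstain rather than err go back to Rivest and Sloan (1988), and Blais and Seth (2023) use containers in graph property testing.

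### 3.2 Optimality

**Theorem 2 (Lower bound).** *Let $d,d_X\ge1$, $\Lambda\ge10$ and $\varepsilon\le1/4$, and let $Y$ be binary with the indicator kernel. Suppose that one of the following holds.*

*(a) $q\ge2$, $L_1\le L_2^2L_3\cdots L_q$, $r\ge1$, and $n\le n_*/\log^3N$.*

*(b) For a fixed $\eta\in(0,1)$, $r\ge2\lceil1/\eta\rceil+1$ and $n\le L_1^{1-\eta}$.*

*Then every test of level $\alpha$ over $\mathcal P_0$ based on $n$ observations has power at most $\alpha+o(1)$ at some $P\in\mathcal P_1$.*

The proof is in Appendix C. The cardinality condition in (a) is equivalent to $k\le L_2$. When it fails, $n_*=L_1$, and (b) gives the matching exponent as the embedding dimension increases.

Applying (b) with $q=1$ and $L_1=N$ gives the benchmark without embeddings.

**Corollary 1 (No embedding).** *In the setting of Theorem 2, suppose (1) is required only for $s=s'$. Then level $\alpha$ and power $1-\alpha$ require $n\ge N^{1-o(1)}$.*

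**Remark 2 (The hard distributions).** In case (a), each embedding takes at most six values, and every null regression function is affine in $w$. Assuming more smoothness of the regression therefore does not help. If $d\ge2$, the propensity $P(X=1\mid S=s,W=w)$ can also be taken affine in $w$. In all cases $W$ can be given a density. See Appendix C.6.

### 3.3 The Cost of Validity and of Imbalance

**Proposition 1.** *For a sufficiently large constant $C$ and all large $N$:*

*(i) If the level is required only over nulls for which $\mu_0$ satisfies (1), then $CL_1\log N$ observations suffice for power $1-\alpha$ over $\mathcal P_1$.*

*(ii) The test (6) has power $1-\alpha$ over the members of $\mathcal P_1$ with $\max_sP(S=s)\le\Gamma/N$ once $n\ge C(\sqrt N+L_1\log N)$. Here $C$ also depends on $\Gamma$.*

*(iii) In the setting of Theorem 2, if $n=o(\sqrt N)$, every test of level $\alpha$ over $\mathcal P_0$ has power at most $\alpha+o(1)$ at an alternative with uniform strata and constant embeddings.*

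The proof is in Appendix D. Part (iii) is the collision argument of Kim et al. (2022).

### 3.4 Summary of Results

The table gives sample sizes, up to logarithmic factors, for $q\ge2$ equal cardinalities and $d\ge1$.

| Level required over | Power required over | Sample size |
|---|---|---|
| $\mathcal P_0$ | alternatives without an embedding | at least $N^{1-o(1)}$ |
| $\mathcal P_0$ | $\mathcal P_1$ | $N^{q/(2q-1)}$ |
| $\mathcal P_0$ | $\mathcal P_1$ with balanced strata | $N^{1/2}$ |
| embedded nulls only | $\mathcal P_1$ | at most $N^{1/q}$ |

## 4 Discussion

Learned embeddings give a polynomial saving in sample size with no loss of validity. As the number of categorical covariates grows, the exponent falls from $1$ towards $1/2$. Three questions remain.

First, our test searches over labelings and containers. We do not know whether a polynomial-time test attains $n_*$, even for $q=2$.

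Second, the lower bound uses a continuous covariate whose law is highly concentrated in a vanishing fraction of the population. It does not cover $d=0$, or designs whose within-stratum densities are bounded above and below. The optimal exponent may be smaller there.

Third, the separation $\varepsilon$ is fixed, and we have not optimized the dependence on it.

## Appendix A: Preliminaries

Besides the Chernoff and Hoeffding bounds, we use the following results.

**Pinelis's inequality** (Pinelis, 1994). If $\zeta_1,\dots,\zeta_m$ are independent centered Hilbert space variables of norm at most $2$, then $\mathbb P(\|\sum\zeta_i\|\ge x)\le2e^{-x^2/(8m)}$.

**Janson's inequality** (Janson, 1990). Let $T$ contain the elements of a finite set independently. Let $\Xi=\sum_sa_s\mathbf 1\{F_s\subseteq T\}$, with $a_s\ge0$ and $F_s\neq\emptyset$. Then
$$\mathbb P(\Xi<\mathbb E\Xi/2)\le e^{-(\mathbb E\Xi)^2/(8\bar\Delta)},\qquad\bar\Delta=\sum_{s,s':\,F_s\cap F_{s'}\ne\emptyset}a_sa_{s'}\,\mathbb P(F_s\cup F_{s'}\subseteq T).$$
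The weighted form follows from the unweighted one by repeating sets and rational approximation.

**Poisson facts** (Last and Penrose, 2018). A Poisson process $\omega$ with intensity $\theta$ satisfies the Mecke formula $\mathbb E\sum_{x\in\omega}h(x,\omega)=\int\mathbb Eh(x,\omega+\delta_x)\,\theta(dx)$. If $J\sim\text{Poisson}(\lambda)$, then $\operatorname{Var}h(J)\le\lambda\mathbb E(h(J+1)-h(J))^2$. Since $\mathbb P(J\text{ odd})=(1-e^{-2\lambda})/2$, it follows that
$$\tfrac14\min(\lambda,\lambda^2)\le\mathbb E\lfloor J/2\rfloor\le\tfrac12\min(\lambda,\lambda^2),\qquad\operatorname{Var}\lfloor J/2\rfloor\le\min(\lambda,\lambda^2).\tag{7}$$

*Proof of Lemma 1.* Put $\Phi(F)=\mathbb P(F\cup T\in\mathcal I)$. For $F\in\mathcal I$ we have $1\ge\Phi(F)\ge\mathbb P(T=\emptyset)\ge e^{-2\Sigma}$. Define
$$C(F)=\{v:\Phi(F\cup\{v\})\ge(1-\gamma)\Phi(F)\},\qquad\mathcal C=\{C(F):F\in\mathcal I,\ |F|\le2\Sigma/\gamma\}.$$
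Given $I\in\mathcal I$, start from $F=\emptyset$ and add an element of $I\setminus C(F)$ while one exists. Each step multiplies $\Phi$ by less than $e^{-\gamma}$. The process therefore stops within $2\Sigma/\gamma$ steps, with $I\subseteq C(F)$.

Now fix $C=C(F)$, and let $Q$ be the law of $T$ given $F\cup T\in\mathcal I$. For $v\in C$,
$$Q(v\in T)=\tau_v\Phi(F\cup\{v\})/\Phi(F)\ge(1-\gamma)\tau_v.$$
Order $C$, and let $\pi_v$ be the $Q$-probability that $v\in T$ given the earlier coordinates. Since $\mathcal I$ is closed under subsets, this probability is at most $\tau_v$ given all other coordinates. Hence $\pi_v\le\tau_v$. By the chain rule and convexity, the Kullback–Leibler divergence of the law of $T\cap C$ under $Q$ from its law under $\mathbb P$ is
$$\sum_{v\in C}\mathbb E_Q\,\mathrm{kl}(\pi_v\|\tau_v)\le\sum_{v\in C}\mathbb E_Q\Big(1-\frac{\pi_v}{\tau_v}\Big)\log\frac1{1-\tau_v}\le2\gamma\Sigma.$$
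As $Q(T\cap C\in\mathcal I)=1$, this divergence is at least $-\log\mathbb P(T\cap C\in\mathcal I)$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Proof Strategy

After checking the level, we show that the large errors of $\widehat\mu$ lie in sparse boxes. We then show that the containers at each scale carry little mass among strata of the corresponding frequency. Finally we count the pairs that remain.

### B.2 Step 1: Level

Let $P\in\mathcal P_0$. Condition on $\mathcal D_1$, $\mathcal D_2$, the Poisson count and the covariates of $\mathcal D_3$. The scores are independent. Each has mean at most $\delta$, because $\mu_0$ varies by at most $\delta$ on a cell. Hoeffding's lemma gives $\mathbb Ee^{\delta\xi_e/2}\le e^{\delta^2/2+\delta^2/2}$. Thus $\mathbb EE(\mathsf A)\le1$ for every $\mathsf A$, and Markov's inequality proves the claim.

### B.3 Step 2: The Errors Lie in Sparse Boxes

From now on $P\in\mathcal P_1$ and $n\ge C_*n_*\log N$.

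In terms of the original cardinalities, Chernoff's bound shows that with probability $1-o(1)$ every level of probability $p\ge2/L_j$ occurs at least $np/2$ times in $\mathcal D_1$. It then receives at least $L_jp/2$ copies. In terms of the doubled cardinalities,
$$P(S_j=v)\le4/L_j\quad\text{for all }j,v.\tag{8}$$
Condition on $\mathcal D_1$ and assume (8).

**Lemma 2.** *With probability $1-o(1)$ over $\mathcal D_2$, the following hold.*

*(i) $\mu^\circ$ is admissible.*

*(ii) Every $b$-sparse box $A$ has $nP(V\in A\times b)\le24\delta^{-2}|A|_1\log N$.*

*(iii) For every admissible $g$ there is a union $\mathsf B$ of at most $MG^{2q}$ sets $A\times b$, with $A$ $b$-sparse, such that $\|g-\mu\|\le6\delta$ at every point outside $\mathsf B$.*

*Proof.* For large $N$ there are at most $N^{2m}$ boxes of size $m$. Fix one of them, $A$, and a bin $b$, and write $I=I(A,b)$.

Given the covariates, Pinelis's inequality shows that
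$$\Big\|\sum_{i\in I}(\phi(Y_i)-\mu(V_i))\Big\|\le\delta|I|+6\delta^{-1}m\log N$$
except with probability $2N^{-3m}$, since the square of the right side is at least $24|I|m\log N$. A union bound and $\|\mu-\mu^\circ\|\le\delta$ give (i).

If $nP(V\in A\times b)\ge24m\log N$, then $|I|\ge nP(V\in A\times b)/2$ except with probability $N^{-3m}$. A union bound gives (ii).

The labelings of $g$ and $\mu^\circ$ together divide $\mathcal S$ into at most $G^{2q}$ boxes $A$, and both functions are constant on each $A\times b$. Let $\mathsf B$ be the union of those $A\times b$ on which the constants differ by more than $5\delta$. For any sub-box $A'$ of such an $A$, applying (4) to both functions gives
$$5\delta|I(A',b)|\le4\delta|I(A',b)|+12\delta^{-1}|A'|_1\log N.$$
So $A$ is $b$-sparse, which proves (iii). ∎

This proof does not use (8), the lower bound on $n$, or the condition $\mathcal T\ge\varepsilon$. Condition now on $\mathcal D_2$ and assume (i)–(iii).

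### B.4 Step 3: Containers Have Little Mass

Write $p(s)=P(S=s)$. Define
$$\mathcal S_1=\{s:Np(s)\le k\},\qquad\mathcal S_i=\{s:k^{i-1}<Np(s)\le k^i\}\quad(2\le i\le2q-1).$$
These sets partition $\mathcal S$, because $k^{2q-1}\ge N$. Also $|\mathcal S_i|\le N/k^{i-1}$.

**Lemma 3.** *If $C_*$ and $N$ are large, every container $C$ for $b$ at scale $i$ satisfies $P(V\in(C\cap\mathcal S_i)\times b)\le\beta$.*

*Proof.* Suppose this probability is $\beta'>\beta$. Write $\kappa=\kappa_i$ and $\varpi=\prod_{j\text{ large}}\kappa/L_j$. Since $k\le\kappa\le L_1$, (2) gives
$$\varpi\ge\prod_{j=1}^q\frac{\min(\kappa,L_j)}{L_j}\ge\frac\kappa{n_*}.$$
It suffices to find a $b$-sparse box $A$ with
$$|A|_1\le4q\kappa,\qquad P(V\in A\times b)\ge\beta\varpi/2.\tag{9}$$
Indeed, Lemma 2(ii) then gives $n\le192q\,n_*\log N/(\beta\delta^2)$, a contradiction for large $C_*$.

If no covariate is large, $C$ is itself sparse and satisfies (9). Otherwise $\kappa=k^i$. Let $T$ be the random set of Lemma 1, and put
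$$\Xi=\sum_{s\in C\cap\mathcal S_i}P(V\in\{s\}\times b)\,\mathbf 1\{s_j\in T\text{ for all large }j\}.$$
Then $\mathbb E\Xi=\beta'\varpi$. Grouping pairs $s,s'$ by the nonempty set $J$ of large coordinates on which they agree,
$$\bar\Delta\le\beta'\varpi^2\sum_{J\neq\emptyset}\ \max_{s_J}P(S_J=s_J,\ S\in\mathcal S_i)\prod_{j\in J}\frac{L_j}\kappa.$$
For $|J|=1$ the summand is at most $4/\kappa$, by (8). For $|J|\ge2$ it is at most $\kappa^{1-|J|}\le1/\kappa$, because $p(s)\le\kappa/N$ on $\mathcal S_i$. Janson's inequality, Chernoff's bound and Lemma 1 now give
$$\mathbb P(\Xi<\beta'\varpi/2)\le e^{-\beta\kappa/2^{q+5}},\quad\mathbb P(|T|>2q\kappa)\le e^{-\kappa/3},\quad\mathbb P(T\cap C\in\mathcal I)\ge e^{-\beta\kappa/2^{q+6}}.$$
Since $\kappa\ge k\to\infty$, the third bound eventually exceeds the sum of the first two. So for some outcome of $T$, the box given by $T\cap C$ is $b$-sparse and satisfies (9). ∎

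### B.5 Step 4: Counting Active Pairs

Draw a cell according to $P$, and draw $V,V'$ independently within it. The cell is a function of $\mathbf Z$, so $\mathbb E\|\mu(V)-\mu(V')\|^2\ge2\mathcal T\ge2\varepsilon$. The squared norm is at most $4$, so $\|\mu(V)-\mu(V')\|\ge\sqrt\varepsilon=28\delta$ with probability at least $\varepsilon/4$. Hence, for some $i$,
$$P\big(S\in\mathcal S_i,\ \|\mu(V)-\mu(V')\|\ge28\delta\big)\ge\varepsilon/(8q).$$

By Lemmas 1–3, some $\mathsf A\in\mathcal A_i$ contains the set $\mathsf B$ belonging to $\widehat\mu$ and has $P(S\in\mathcal S_i,V\in\mathsf A)\le MG^{2q}\beta$. Outside $\mathsf A$, predicted and true contrasts differ by at most $12\delta$. This has two consequences:

- a pair outside $\mathsf A$ whose true contrast has norm at least $28\delta$ is active;
- every active pair has conditional mean score at least $4\delta$.

Let $p_c$ be the probability of cell $c$, and $\pi_c$ the probability that two draws from it form an active pair. The cells over $\mathcal S_i$ with $p_c<\beta k^{i-1}/N$ have total mass at most $M\beta$. Over the remaining cells of $\mathcal S_i$,
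$$\sum_cp_c\pi_c\ge\frac\varepsilon{8q}-2MG^{2q}\beta-M\beta\ge\frac\varepsilon{16q}.$$

Let $m$ be the total number of active pairs. We may ignore the event that the Poisson count exceeds $2n$, which has probability $o(1)$. The cells are then independent, and (7) gives $\operatorname{Var}m\le5\mathbb Em$ and
$$\mathbb Em\ge\frac{\varepsilon}{64q}\,n\min\Big(1,\frac{\beta nk^{i-1}}N\Big)\ge\frac{\varepsilon\beta}{64q}\,C_*\kappa_i\log N.$$
The last step uses $n_*\ge L_1$ and $n_*^2=Nk$.

By Chebyshev's and Hoeffding's inequalities, with probability $1-o(1)$ we have $m\ge\mathbb Em/2$ and $\sum_e\xi_e\ge3\delta m$. Then $\log E(\mathsf A)\ge\delta^2\mathbb Em/4$. The constant in (5) does not depend on $C_*$, so for large $C_*$ this exceeds $\log(2q|\mathcal A_i|/\alpha)$. The test rejects. ∎

## Appendix C: Proof of Theorem 2

### C.1 Proof Strategy

We first make dependent strata indistinguishable from null strata by adding a few *decoy* strata to each side. This uses Poisson moment matching, as in Wu and Yang (2019), and masking by heavy strata, as in Canonne et al. (2018). We then hide the decoys inside an embedding through a sparse system of linear equations. This is a form of quiet planting (Krzakala and Zdeborová, 2009).

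Take $X,Y\in\{0,1\}$ and $d=1$; further coordinates can be independent noise. Write $f=P(Y=1\mid V)$ for the *response*. For the indicator kernel, $\|\mu(v)-\mu(v')\|=\sqrt2|f(v)-f(v')|$. We may assume that $n$ is the largest value allowed. Put $\lambda=2n/N$.

For a finite measure $\theta$ on $[0,1]\times\{0,1\}^2$, let $\Pi_\theta$ be the law of the Poisson process with intensity $\theta$. Call $\theta$ a *null intensity* if its response depends only on $w$. Norms of measures are total variation norms.

A family $(\theta_s)_{s\in\mathcal S}$ defines a law $P$ by normalization. If its total mass is at least $3n/2$, the Poisson processes yield $n$ independent draws from $P$ with probability $1-o(1)$. It therefore suffices to construct two priors on such families with these properties:

- with probability $1-o(1)$, the mass is at least $3n/2$ and $P$ lies in $\mathcal P_0$, respectively $\mathcal P_1$;
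- the two laws of the observed processes are at distance $o(1)$.

### C.2 Step 1: Interpolating Responses

**Lemma 4.** *Let $0\le w_1<\dots<w_\ell\le1$, $g_j=w_j-w_{j-1}$ and $y\in\{0,1\}^\ell$. There is a finitely supported signed measure $\chi$ on the functions*
$$f(w)=b_1+\sum_{j=2}^\ell b_j\big(\min(w,w_j)-\min(w,w_{j-1})\big),\qquad b_j\in[0,\tfrac12],\tag{10}$$
*such that*
$$\int\bigotimes_{i=1}^\ell\mathrm{Ber}(f(w_i))\,d\chi(f)=\delta_y,\qquad\|\chi\|\le\frac{C_\ell}{g_2\cdots g_\ell}.$$
*For $\ell=2$, $\chi$ may instead be supported on the four functions $0,\tfrac12,1,w$.*

*Proof.* We need $\int f_I\,d\chi=\prod_{i\in I}y_i$ for all $I\subseteq[\ell]$, where $f_I=\prod_{i\in I}f(w_i)$. Put $a_1=b_1$ and $a_j=b_jg_j$, so that $f(w_i)=a_1+\dots+a_i$.

Lagrange interpolation on a fixed grid of values of $b$ gives, for each $J\subseteq[\ell]$, a signed measure $\chi_J$ that extracts the coefficient of $\prod_{j\in J}a_j$ from every polynomial of degree at most $\ell$. Its norm is at most $C_\ell/(g_2\cdots g_\ell)$.

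In $f_I$, this coefficient counts the bijections $I\to J$ that increase no index. It equals $1$ for $J=I$, and otherwise vanishes unless $\sum_{j\in J}j<\sum_{i\in I}i$. The matrix $(\int f_I\,d\chi_J)$ is thus unitriangular and independent of $w$. A combination of the $\chi_J$ with bounded coefficients has the required moments.

For $\ell=2$, the vectors $(1,f(w_1),f(w_2),f(w_1)f(w_2))$ of the four listed functions have determinant $\pm g_2/4$. Apply Cramer's rule. ∎

### C.3 Step 2: Matching One Stratum

An *ordinary* stratum has total intensity $\lambda$, with $W$ uniform and $X=Y$ a fair coin independent of $W$. Let $Q_1$ be the law of its process.

A *confounded* stratum first draws a single fair coin. It has total intensity $\lambda$, with $W$ uniform and both $X$ and $Y$ equal to that coin. Let $Q_0$ be the resulting mixture law. A confounded stratum has a null intensity, and $Q_0$ agrees with $Q_1$ on configurations with at most one point.

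**Lemma 5.** *Fix $R\ge2$ and suppose $N\lambda^{R+1}\to0$. There is a signed measure $\nu$ on null intensities of mass at most $R$, with responses of the form (10) for $\ell\le R$, such that*
$$\|\nu\|\le C\lambda^2\log^5N,\qquad\Big\|Q_1-Q_0-\int\Pi_\theta\,d\nu(\theta)\Big\|=o(1/N).$$
*If $R=2$, the responses may instead be taken from $\{0,\tfrac12,1,w\}$.*

*Proof.* Let $D=\lceil\log N\rceil$. Markov's inequality for polynomials states that $|h'(0)|\le2D^2\sup_{[0,1]}|h|$ when $\deg h\le D$. By the Hahn–Banach theorem, some signed measure $\rho_0$ on $[0,1]$ of norm at most $2D^2$ satisfies $\int a^j\,d\rho_0(a)=\mathbf 1\{j=1\}$ for $0\le j\le D$. Put $d\rho=e^a\,d\rho_0$. For large $N$,
$$\Big\|\int\text{Poisson}(a)\,d\rho(a)-\delta_1\Big\|\le2D^2\sum_{j>D}\frac1{j!}\le N^{-2}.$$

Consider a configuration $\omega=\{(w_i,x_i,y_i)\}_{i\le\ell}$ with $2\le\ell\le R$ and all gaps $g_j\ge N^{-2}$. Given $a\in[0,1]^\ell$ and $f$, form the null intensity with mass $a_i$ at $(w_i,x_i)$ and response $f$. Let $\nu_\omega$ be the image of $\rho^{\otimes\ell}\otimes\chi$ under this map, with $\chi$ from Lemma 4.

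Integrating over $a$ leaves exactly one point at each $(w_i,x_i)$, up to an error $CN^{-2}$. Integrating over $f$ then fixes the responses at $y$. Hence
$$\|\nu_\omega\|\le\frac{C\log^{2\ell}N}{g_2\cdots g_\ell},\qquad\Big\|\int\Pi_\theta\,d\nu_\omega-\delta_\omega\Big\|\le\frac{CN^{-2}}{g_2\cdots g_\ell}.$$

Let $\nu=\int\nu_\omega\,d(Q_1-Q_0)(\omega)$, integrated over these configurations. On those with $\ell$ points,
$$\int\frac{d|Q_1-Q_0|}{g_2\cdots g_\ell}\le2\lambda^\ell(2\log N)^{\ell-1}.$$
Since $\lambda\log^3N\to0$, the term $\ell=2$ dominates. This gives the bound on $\|\nu\|$ and an approximation error $O(N^{-2})$. The omitted configurations have $|Q_1-Q_0|$-mass $O(\lambda^{R+1}+N^{-2})=o(1/N)$. ∎

### C.4 Step 3: Independent Strata and Case (b)

Write $\nu=\nu^+-\nu^-$. Define two priors with independent strata.

- Under the *null prior*, a stratum is confounded with probability $1/(1+\|\nu^+\|)$. Otherwise its intensity is drawn from the normalized $\nu^+$.
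- Under the *ideal prior*, a stratum is ordinary with probability $1/(1+\|\nu^-\|)$. Otherwise it is a *decoy*, with intensity drawn from the normalized $\nu^-$.

The laws of the process in one stratum are the normalizations of $Q_0+\int\Pi_\theta\,d\nu^+$ and $Q_1+\int\Pi_\theta\,d\nu^-$. By Lemma 5 they are at distance $o(1/N)$. The laws of the full data are therefore at distance $o(1)$.

The null prior produces members of $\mathcal P_0$. Since $\|\nu\|=o(\lambda)$, both priors give total mass $(2+o(1))n$ with probability $1-o(1)$. Under the ideal prior, ordinary strata carry all but a fraction $o(1)$ of this mass, so $\mathcal T=1/2-o(1)$. Only the embedding condition (1) remains.

For (b), hold $S_2,\dots,S_q$ constant and use this construction with $N=L_1$ and $R=\lceil1/\eta\rceil$. Then $N\lambda^{R+1}\to0$. Embed a decoy level as $(0,b_1,\dots,b_R,w_1,\dots,w_R)$, using the parameters in (10) padded with zeros. Embed an ordinary level as $(1,0,\dots,0)$. The functions (10) are $1$-Lipschitz in these parameters and in $w$, so (1) holds. This proves (b).

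### C.5 Step 4: Hiding the Decoys and Case (a)

Let $t$ be the number of covariates with $L_j\ge k$. In case (a), $t\ge2$, and (2) gives
$$n_*=L_1\cdots L_t/k^{t-1},\qquad k^3\le N.\tag{11}$$
Thus $n_*\le N^{2/3}$ and $N\lambda^3\to0$. Use Lemma 5 with $R=2$. Index the responses $x,0,\tfrac12,1,w$ by the *types* $0,1,2,3,4\in\mathbb Z_5$, so that ordinary strata have type $0$. Put $J=k/\sqrt{\log N}$. Then $N\|\nu\|\le Ck/\log N=o(J)$.

*The decoy hypergraph.* Regard each stratum $s$ as an edge whose vertices are its levels $s_1,\dots,s_t$. Cycles refer to the vertex–edge incidence graph. With probability $1-o(1)$ there are at most $J$ decoys, they form no cycle, and each component contains at most $\log N$ decoys.

The first claim is Markov's inequality. For the second, the expected number of decoys through given vertices in coordinates $j\ne j'$ is at most $J/(L_jL_{j'})$. The expected number of cycles is therefore at most $\sum_{m\ge2}(tJ/L_t)^m=o(1)$. For the third, counting spanning trees bounds the expected number of connected sets of $m$ decoys by
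$$\frac{m^{m-2}}{m!}J(tJ/L_t)^{m-1},$$
which is $o(1)$ for $m=\lceil\log N\rceil$.

Condition on such a set of decoys and on their intensities. In an acyclic hypergraph with $t\ge2$, some edge has a vertex that lies in no other edge. Removing such edges one at a time proves the following fact.

> (∗) If the vertices of an acyclic hypergraph have independent uniform labels in $\mathbb Z_5$, the sums along its edges are independent and uniform.

*The embedded prior.* For $j\le t$, let $A_j$ be the set of levels of $S_j$ used by decoys. Let $B$ be the set of strata with $s_j\in A_j$ for all $j\le t$, and let $B'$ be $B$ without the decoys.

Give the levels in $A_1,\dots,A_t$ labels $\zeta_j(v)\in\mathbb Z_5$, and write $\zeta(s)=\sum_{j\le t}\zeta_j(s_j)$. Choose the labels uniformly, subject to $\zeta(s)$ being the type of $s$ for every decoy $s$. This is possible by (∗). Now multiply the intensity of each $s\in B'$ by $5\cdot\mathbf 1\{\zeta(s)=0\}$, and leave all other strata unchanged.

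Every stratum of positive mass now has type $\zeta(s)$ if $s\in B$, and type $0$ otherwise. So the response depends on each level only through one of six states: unused by the decoys, or one of five labels. Embedding these states at $0,\frac15,\dots,1$ gives (1), since $5\sqrt2\le10$.

The set $B$ contains a fraction at most $J/L_1=o(1)$ of the strata. Hence, with probability $1-o(1)$, the total mass is still at least $(2-o(1))n$ and $\mathcal T=1/2-o(1)$.

*Comparison with the ideal prior.* The two experiments differ only in the process $\omega$ on $B'$. Form a bipartite multigraph $H(\omega)$ by joining each point of $\omega$ to the decoy components that contain its $t$ vertices. A double edge counts as a cycle. If $H(\omega)$ is acyclic, so is the hypergraph formed by the decoys and the points of $\omega$.

Under the ideal prior, (11) shows that the intensity of points with given $(s_1,\dots,s_t)$ is at most
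$$\lambda'=\frac{2n}{L_1\cdots L_t}\le\frac{2}{k^{t-1}\log^3N}.$$
A cycle through $m$ points passes through $m$ components, which can be chosen in at most $J^m$ ways. The intensity of points with one vertex in a given component and another vertex in a second, possibly the same, is at most $(t\log N)^2J^{t-2}\lambda'$. The expected number of points on cycles is therefore at most
$$\sum_{m\ge1}m\big(t^2J^{t-1}\lambda'\log^2N\big)^m=o(1).\tag{12}$$
Let $\Psi(\omega)$ be the number of $s\in B'$ such that a new point at $s$ would lie on a cycle. By the Mecke formula and (12), $\lambda\,\mathbb E\Psi=o(1)$.

Put $\Theta(\zeta)=5\lambda\,\#\{s\in B':\zeta(s)=0\}$, and let $\mathcal E_\omega$ be the event that $\zeta$ vanishes at every point of $\omega$. The likelihood ratio of the embedded experiment to the ideal one is
$$\mathrm{LR}(\omega)=\mathbb E_\zeta\big[e^{\lambda|B'|-\Theta(\zeta)}\,5^{|\omega|}\,\mathbf 1_{\mathcal E_\omega}\big].$$

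Suppose $H(\omega)$ is acyclic. By (∗), $\mathcal E_\omega$ has probability $5^{-|\omega|}$. Again by (∗), given $\mathcal E_\omega$ the sum $\zeta(s)$ is uniform for all but at most $\Psi(\omega)$ strata of $B'$. Jensen's inequality gives
$$\mathrm{LR}(\omega)\ge\exp\big(\lambda|B'|-\mathbb E[\Theta\mid\mathcal E_\omega]\big)\ge e^{-4\lambda\Psi(\omega)}.$$
Thus $\mathbb E(1-\mathrm{LR})_+=o(1)$ under the ideal prior. The embedded and ideal experiments are at distance $o(1)$, and Step 3 completes the proof. ∎

### C.6 Justification of Remark 2

For $d\ge2$ in case (a), let $W$ be uniform on $[0,1]^2$ in ordinary and confounded strata. In Lemma 5, place masses only at $w_1,w_2$. Apply the case $\ell=2$ of Lemma 4 separately to $X$ and to $Y$, along the coordinate in which $w_1$ and $w_2$ differ most.

The cost $1/g_2$ becomes $\|w_1-w_2\|_\infty^{-2}$, whose integral over distances at least $N^{-2}$ is still $O(\log N)$. There are now five decoy responses, so we use $\mathbb Z_6$ and seven states. The rest of the proof is unchanged.

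To give $W$ a density, replace it by $(1-h)W+hU$, with $U$ uniform and $h=N^{-2}$, before evaluating the response (and the affine propensity, if used). The total intensity is $O(N)$. The data are therefore within $O(Nh)=o(1)$ of the original data perturbed in the same way, and that perturbation is common to both hypotheses.

## Appendix D: Proof of Proposition 1

By Lemma 2(ii), the set $\mathsf B$ in Lemma 2(iii) satisfies $P(V\in\mathsf B)\le C'L_1\log N/n$ for a constant $C'$.

(i) Reject if no block function that is constant in $x$ is admissible. Under an embedded null, $\mu^\circ$ can be chosen constant in $x$, so the test rejects with probability $o(1)$. Under $\mathcal P_1$, on the event of Lemma 2, an admissible $g$ that is constant in $x$ would give
$$\mathcal T\le\mathbb E\|\mu-g\|^2\le36\delta^2+4P(V\in\mathsf B)<\varepsilon,$$
a contradiction.

(ii) Take $\mathsf A=\emptyset$ and put $m_0=n\min(1,n/N)$. Repeat the count of Appendix B.5 with $\mathsf B$ in place of $\mathsf A$, $\mathcal S$ in place of $\mathcal S_i$, and $1$ in place of $k^{i-1}$. The number of active pairs that avoid $\mathsf B$ has mean at least $cm_0$, for a constant $c>0$, and variance at most five times its mean. Each such pair has mean score at least $4\delta$.

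By (7), the expected number of pairs that meet $\mathsf B$ is at most $2^q\Gamma m_0P(V\in\mathsf B)$. Each lowers the sum in (6) by at most $3$. Taking $C$ large makes $m_0$ as large, and $P(V\in\mathsf B)$ as small, as we wish. By Chebyshev's, Hoeffding's and Markov's inequalities, the sum then exceeds $c\delta m_0/4$, and the test rejects, with probability at least $1-\alpha$.

(iii) Compare the alternative in which all strata are ordinary with the null prior in which all are confounded. The laws of the data are at distance at most $N\|Q_1-Q_0\|\le N\lambda^2=4n^2/N$. ∎
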